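\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Exact Performance and Optimality Properties of\\ Random Regular Assignments in Processor-Sharing Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a cluster of identical servers shared according to balanced fairness. All job classes have the same traffic intensity, each class is assigned $d\ge2$ servers, and each server is assigned $k\ge2$ classes. We first derive the limiting performance of a large random assignment of this kind, for fixed $d$ and $k$ and at every stable load, from three ordinary differential equations. We then compare this limit with all assignments that have the same degrees and load, whatever their size. None has a larger geometric mean of the class idle probabilities, so none gives all its classes a higher mean throughput. In those that are server-transitive, every class has a queue that is stochastically at least as long. Finally, none has a smaller mean delay if the load is at most $\alpha_0<1$ and the traffic per class is below a threshold that depends only on $d$ and $\alpha_0$. At a given load, this condition holds for all large enough $k$.\\
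{\bf Keywords:} Computer clusters, balanced fairness, redundancy, random regular graphs, stochastic bounds.
\end{abstract}

\section{Introduction}

In a content delivery system or a computer cluster, a job can only use the servers that hold its data. Such systems are commonly described by processor-sharing queues with a polymatroid capacity set \cite{SV15}, operated under balanced fairness \cite{BP03}. First-come first-served scheduling of redundant requests leads to the same stationary queue lengths \cite{BC17,GR20}. The operator chooses the assignment of servers to job classes. Since storage is limited, the number $d$ of servers per class and the number $k$ of classes per server stay bounded as the cluster grows. One would like to know how such a sparse assignment performs, and which one is best.

Explicit answers to the first question rely on symmetry or on a simple topology. They cover jobs that draw their servers afresh upon arrival \cite{G17}, and nested, line and ring assignments \cite{BCM17}. Static random assignments have been analyzed when $d$ or $k$ tends to infinity \cite{SV15,SV16}. Our starting point is the work of Bonald, Comte, Shah and de Veciana \cite{BCSV17}, who show that the capacity set of a random assignment with $n$ classes and degrees $\omega(\log n)$ is nearly poly-symmetric, and deduce performance bounds. With bounded degrees, the capacity set is no longer uniformly close to its mean and this approach does not apply.

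Less is known about the second question. Cardinaels, Borst and van Leeuwaarden \cite{CBL21} compare constrained assignments with uniform sampling of all server pairs, which requires $k$ to grow with the cluster. Block designs were proposed in \cite{BS19} to limit the overlap between server sets. Random graphs of growing degree are nearly optimal in other models of flexibility, both dynamic \cite{TX17} and static \cite{LNWX26}. These results do not identify the best performance that is possible with given degrees.

In this paper, we address both questions for identical servers, equal traffic intensities and regular assignments with fixed degrees $d,k\ge2$. We characterize the limiting queue length distribution under a random regular assignment at every stable load (Theorem~\ref{th:limit}). We then prove that this limit bounds the performance of finite clusters with the same degrees and load:
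\begin{itemize}
\item at every stable load, no regular assignment has a larger geometric mean of the class idle probabilities, which determine the mean throughputs (Theorem~\ref{th:throughput});
\item at every stable load, each queue of a server-transitive regular assignment is stochastically at least as long (Theorem~\ref{th:transitive});
\item when the load is bounded away from one and the traffic per class is small enough, no regular assignment has a smaller mean delay (Theorem~\ref{th:delay}).
\end{itemize}
The bounds contain no error term, and large random assignments attain them in the limit. We do not know whether the restriction in the last result is necessary.

The proofs represent the stationary distribution by a log-supermodular density. For binary log-supermodular models, Ruozzi \cite{R12} proved that the tree, or Bethe, approximation is a lower bound on the normalizing constant; see also Csikv\'ari \cite{C16}. In a cluster, such a bound only concerns the probability that the whole system is empty. Delays and throughputs involve derivatives and ratios of normalizing constants, to which the bound does not transfer. We work instead with local constraints on marginal distributions, in the spirit of the occupancy method \cite{DJPR17}. We also borrow the link between tree recursions and operator norms \cite{GSV15}, the use of monotone recursions on locally tree-like graphs \cite{DM10}, and the sliding method \cite{BN91}.

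Section~\ref{sec:model} presents the model and the local constraints. Section~\ref{sec:random} gives the performance of random assignments, Section~\ref{sec:bounds} contains the three bounds, and Section~\ref{sec:ccl} concludes. The longer proofs are in the appendix.

\section{System model}\label{sec:model}

\subsection{Computer clusters with a regular assignment}

The cluster has a set $S$ of $m$ servers of unit capacity and a set $I$ of $n$ job classes. The jobs of each class arrive according to an independent Poisson process of rate $\rho>0$ and have i.i.d.\ exponential sizes with unit mean. A job of class $i$ can be processed in parallel by the servers of a set $S_i\subset S$. The capacity set is the polymatroid with rank function $\mu(A)=|\bigcup_{i\in A}S_i|$. We write $I_s=\{i:s\in S_i\}$. The \emph{assignment graph} is the bipartite graph with an edge $(i,s)$ whenever $s\in S_i$.

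\begin{definition}
The assignment is \emph{$(d,k)$-regular} if $|S_i|=d$ for all $i$ and $|I_s|=k$ for all $s$. It is \emph{server-transitive} if any server can be mapped to any other by an automorphism of the assignment graph that preserves $I$ and $S$.
\end{definition}

Throughout the paper, assignments are $(d,k)$-regular with $d,k\ge2$, and the load satisfies
$$\alpha=\frac{n\rho}{m}=\frac{k\rho}{d}<1 .$$
Since $\mu(A)\ge d|A|/k$, with equality for $A=I$, this is the stability condition of every such assignment. A bar denotes an average over servers or over classes.

\begin{example}\label{ex:transitive}
The following regular assignments are server-transitive: disjoint pools of $d$ servers with $k$ classes each; cyclic assignments, where $S=\mathbb{Z}/m\mathbb{Z}$ and the sets $S_i$ are all the translates of a few base sets of size $d$; and the rows and columns of a $d\times d$ grid of servers \cite[Section 3.4]{BCSV17}.
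\end{example}

\subsection{Balanced fairness and performance metrics}

For a state $x\in\mathbb{N}^I$, let $I(x)=\{i:x_i>0\}$. Under balanced fairness, an active class $i$ is served at rate $\phi_i(x)=\Phi(x-e_i)/\Phi(x)$, where $e_i$ is the $i$-th unit vector, $\Phi(0)=1$ and, by \cite{SV15},
\begin{equation}\label{eq:Phi}
\mu(I(x))\,\Phi(x)=\sum_{i\in I(x)}\Phi(x-e_i),\qquad x\ne0 .
\end{equation}
The stationary state $X$ has distribution $\pi(x)=\pi(0)\Phi(x)\rho^{\sum_ix_i}$ \cite{BP03}.

We use the two metrics considered in \cite{BCSV17}. The \emph{mean delay} of class $i$ is $\delta_i=\E[X_i]/\rho$, so that $\bar\delta$ is the mean delay of an arbitrary job. The \emph{mean throughput} of class $i$ is
$$\gamma_i=\E[\phi_i(X)\mid X_i>0]=\frac{\rho}{1-\psi_i},$$
where $\psi_i=\P\{X_i=0\}$ is its \emph{idle probability}.

\subsection{Continuous representation}

Let $W=(W_s:s\in S)$ be a random vector of $\R_+^S$ with density
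\begin{equation}\label{eq:density}
p(w)\propto\exp\Big(-\sum_{s\in S}w_s+\rho\sum_{i\in I}\min_{s\in S_i}w_s\Big).
\end{equation}
This is well defined because the exponent is at most $-(1-\alpha)\sum_sw_s$. Let $M_i=\min_{s\in S_i}W_s$. The next lemma is an instance of the classical correspondence between sums over orderings and integrals of piecewise exponential functions; see for instance \cite{P19}.

\begin{lemma}\label{lem:rep}
Given $W$, let the variables $X_i$ be independent and Poisson with means $\rho M_i$. Then $X$ has distribution $\pi$. In particular, $\delta_i=\E[M_i]$ and $\psi_i=\E[e^{-\rho M_i}]$.
\end{lemma}

\begin{proof}
Let $P_x(w)=\prod_i(\min_{s\in S_i}w_s)^{x_i}/x_i!$ and let $\xi$ be a vector of independent unit exponential variables. The probability that $X=x$ is proportional to $\E[P_x(\xi)]\rho^{\sum_ix_i}$. If $s\in\bigcup_{i\in I(x)}S_i$, then $P_x$ vanishes at $w_s=0$, and an integration by parts gives $\E[P_x(\xi)]=\E[\partial_sP_x(\xi)]$. The sum of $\partial_sP_x$ over these servers equals $\sum_{i\in I(x)}P_{x-e_i}$ almost everywhere. Hence $\E[P_x(\xi)]$ satisfies \eqref{eq:Phi} and equals $\Phi(x)$.
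\end{proof}

Let $Y_i$ be $M_i$ minus an exponential variable of rate $\rho$, these variables being independent of each other and of $W$. The vector $(W,Y)$ has a density proportional to $\exp(-\sum_sw_s+\rho\sum_iy_i)$ on the cone defined by $w\ge0$ and $y_i\le w_s$ for all edges $(i,s)$. This density is log-concave. It is also log-supermodular, which for a function $g$ means that $g(z)g(z')\le g(z\wedge z')g(z\vee z')$.

We use three properties of log-supermodular densities \cite{KR80}. Their marginals are log-supermodular. Non-decreasing functions are non-negatively correlated, which is the FKG inequality. The conditional expectation of a non-decreasing function given one coordinate is non-decreasing. We also use the fact that each coordinate of a log-concave vector has a log-concave tail function \cite{P73}.

Define
$$a_i(t)=\P\{M_i>t\},\quad b_s(t)=\P\{W_s>t\},\quad c_i(t)=\P\{Y_i>t\},\quad f_s=-b_s',\quad h_i=-c_i' .$$
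We have $0<c_i<a_i\le b_s$ on each edge, $h_i=\rho(a_i-c_i)$, and $h_i(t)=\rho\psi_ie^{\rho t}$ for $t\le0$. Let $q_{is}(t)\dd t=\P\{M_i=W_s\in\mathrm{d}t\}$. These functions are continuous on $\R_+$ by dominated convergence.

\begin{lemma}\label{lem:local}
On $\R_+$, we have
\begin{equation}\label{eq:local}
a_i'=-\sum_{s\in S_i}q_{is},\qquad f_s'=-f_s+\rho\sum_{i\in I_s}q_{is},\qquad h_i'=\rho h_i-\rho\sum_{s\in S_i}q_{is},
\end{equation}
and, for each edge $(i,s)$,
\begin{equation}\label{eq:ineq}
\rho q_{is}\le\frac{f_sh_i}{b_s-c_i},\qquad\frac{c_i}{h_i}\le\frac{b_s}{f_s}.
\end{equation}
\end{lemma}

\begin{proof}
The first identity holds by definition and implies the third. For the second, observe that the logarithmic derivative of $p$ in $w_s$ is $-1+\rho\,|\{i\in I_s:w_s=\min_{j\in S_i}w_j\}|$, and integrate over the other coordinates.

The density $g$ of $(Y_i,W_s)$ is log-supermodular and satisfies $g(t,t)=\rho q_{is}(t)$. Thus $g(t,t)g(y,w)\le g(y,t)g(t,w)$ for $y<t<w$. Integrating over $y$ and $w$ gives the first inequality.

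Let $t\ge0$ and $\tau>0$. Given that all coordinates of $W$ exceed $\tau$, the vector obtained by subtracting $\tau$ from each coordinate of $(W,Y)$ is distributed as $(W,Y)$. Therefore
$$\P\{Y_i>t\mid W_s>t\}=\P\{Y_i>t+\tau\mid W_s>t+\tau,\ \min_jW_j>\tau\}\ge\P\{Y_i>t+\tau\mid W_s>t+\tau\},$$
by the FKG inequality for the distribution conditioned on $W_s>t+\tau$. So $c_i/b_s$ is non-increasing, which is the second inequality.
\end{proof}

Integrating \eqref{eq:local} over $[t,\infty)$ gives $f_s\le b_s$ and $\bar f=\bar b-\alpha\bar a$. Since $\bar a\le\bar b$ by regularity, it follows that
\begin{equation}\label{eq:cons}
\bar b'=-\bar b+\alpha\bar a,\qquad\bar f(0)=1-\alpha,\qquad\int_0^\infty\bar b=1+\alpha\bar\delta,\qquad\bar b(t)\le e^{-(1-\alpha)t}.
\end{equation}

\section{Random assignment}\label{sec:random}

\subsection{Tree equations}

The following system is obtained by dropping the indices in Lemma~\ref{lem:local} and imposing equality in the first part of \eqref{eq:ineq}.

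\begin{definition}
A solution of the \emph{tree equations} is a triple $(a,b,c)$ of $C^1$ functions on $\R_+$ such that $c(0)<a(0)=b(0)=1$, $0<c<a<b$ on $(0,\infty)$, and
\begin{equation}\label{eq:tree}
b'=-(b-\alpha a),\qquad c'=-\rho(a-c),\qquad a'=d\,\frac{a-c}{b-c}\,b' .
\end{equation}
\end{definition}

With $f=-b'$, $h=-c'$ and $R=b-c$, any solution satisfies
\begin{equation}\label{eq:logder}
\frac{f'}{f}=-1+k\frac hR,\qquad\frac{h'}h=\rho-d\frac fR,\qquad R'=h-f .
\end{equation}
These equations describe the extremal functions of a weighted Hardy inequality. Let $K$ be the supremum of
$$J(u,v)=\int_0^\infty\!\!\int_{-\infty}^we^{\rho y/d-w/k}\,u(y)v(w)\dd y\dd w$$
over the functions $u\in L^{d/(d-1)}(\R)$ and $v\in L^{k/(k-1)}(\R_+)$ of unit norm. The next theorem is proved in Appendix~\ref{app:tree}.

\begin{theorem}\label{th:tree}
For all $d,k\ge2$ and $0<\alpha<1$, the tree equations have a unique solution. With $\psi_*=1-c(0)$, we have
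\begin{equation}\label{eq:K}
K=\rho^{-1/d}\,(1-\alpha)^{-1/k}\,\psi_*^{1-1/d}.
\end{equation}
\end{theorem}

\subsection{Comparison result}

The following lemma gives uniqueness in Theorem~\ref{th:tree}. We use it again in Section~\ref{sec:transitive}.

\begin{lemma}\label{lem:comp}
Let $(a,b,c)$ be any solution of the tree equations. Consider a $C^1$ function $\tilde b$ and a finite family $(a_i,c_i)$ of $C^1$ functions on $\R_+$ such that $a_i(0)=\tilde b(0)=1$, $0<c_i<a_i\le\tilde b$ and
$$\tilde b'=-(\tilde b-\alpha\bar a),\qquad c_i'=-\rho(a_i-c_i),\qquad a_i'\ge d\,\frac{a_i-c_i}{\tilde b-c_i}\,\tilde b' .$$
Then $\tilde b\ge b$, $a_i\ge a$ and $c_i\ge c$ for all $i$.
\end{lemma}

\begin{proof}
Both $b$ and $\tilde b$ decrease strictly from $1$ to $0$. Write $a=A(b)$, $c=\Gamma(b)$, $a_i=A_i(\tilde b)$ and $c_i=\Gamma_i(\tilde b)$. The new functions are continuous on $[0,1]$ and vanish at $0$. For $0<x\le1$,
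\begin{equation}\label{eq:super}
A_i'\le d\,\frac{A_i-\Gamma_i}{x-\Gamma_i},\qquad\Gamma_i'=\rho\,\frac{A_i-\Gamma_i}{x-\alpha\bar A}.
\end{equation}
By \eqref{eq:logder}, $f^{1/k}h^{1/d}/R$ is proportional to $e^{-(1-\alpha)t/k}$. As $f/R\ge1-\alpha$, $R\le1$ and $1/k+1/d\le1$, we deduce that $h/R\to0$ when $t\to\infty$. Since $A'(b)=dh/(\rho R)$, this gives $A(x)=o(x)$ when $x\to0$.

Fix $\epsilon>0$. For $\kappa>1+\epsilon$ and $x\in[0,1]$, let
$$A^\kappa(x)=\kappa A\Big(\frac{x+\epsilon}\kappa\Big)-\epsilon,\qquad\Gamma^\kappa(x)=\kappa\Gamma\Big(\frac{x+\epsilon}\kappa\Big)-\epsilon .$$
Then $\Gamma^\kappa(x)<A^\kappa(x)<x$ and
\begin{equation}\label{eq:sub}
(A^\kappa)'=d\,\frac{A^\kappa-\Gamma^\kappa}{x-\Gamma^\kappa},\qquad(\Gamma^\kappa)'=\rho\,\frac{A^\kappa-\Gamma^\kappa}{x-\alpha A^\kappa+(1-\alpha)\epsilon}.
\end{equation}
We claim that $A^\kappa<A_i$ and $\Gamma^\kappa<\Gamma_i$ on $[0,1]$ for all $i$ and all $\kappa>1+\epsilon$. This holds for large $\kappa$, since then $A^\kappa<0$. If the claim fails, take the largest $\kappa$ for which it does. The weak inequalities then hold, and one of them is an equality at some $x$. We have $x>0$ because $A^\kappa(0)<0$.

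If $\Gamma_i(x)=\Gamma^\kappa(x)$, then $\Gamma_i'(x)\le(\Gamma^\kappa)'(x)$. But \eqref{eq:super} and \eqref{eq:sub} give the opposite strict inequality, because $A_i\ge A^\kappa$ and $\bar A\ge A^\kappa$. So $\Gamma_i>\Gamma^\kappa$ everywhere.

If $A_i(x)=A^\kappa(x)$, then $x<1$, because $A^\kappa(1)<1=A_i(1)$, and the two derivatives are equal at $x$. But $z\mapsto(A^\kappa(x)-z)/(x-z)$ is strictly decreasing on $(-\infty,x)$, so that $A_i'(x)<(A^\kappa)'(x)$. This proves the claim.

Taking $\kappa=1+2\epsilon$ and $\epsilon\to0$ gives $A_i\ge A$ and $\Gamma_i\ge\Gamma$. The function $\tilde b$ reaches $x$ at time $\int_x^1\mathrm{d}z/(z-\alpha\bar A(z))$, which is no earlier than for $b$. So $\tilde b\ge b$, and the other inequalities follow because $A$ and $\Gamma$ are increasing.
\end{proof}

\subsection{Performance metrics}

From now on, functions without an index refer to the solution of the tree equations. Let $M_*$ have tail function $a$ and, given $M_*$, let $X_*$ be Poisson with mean $\rho M_*$. By \eqref{eq:tree}, $c(0)=\rho\int_0^\infty e^{-\rho t}a(t)\dd t$, so that $\P\{X_*=0\}=\psi_*$. Let
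$$\delta_*=\int_0^\infty a(t)\dd t,\qquad\gamma_*=\frac\rho{c(0)} .$$

A sequence of assignments is \emph{locally tree-like} if, for each $r$, the fraction of vertices whose ball of radius $r$ contains a cycle tends to $0$. A uniformly random $(d,k)$-regular assignment has this property in probability as $n\to\infty$, by the standard count of short cycles in the configuration model \cite{W99}. This is the random assignment of \cite{BCSV17} with a single degree $d$, conditioned on each server receiving $k$ classes. The next theorem is proved in Appendix~\ref{app:limit}.

\begin{theorem}\label{th:limit}
Fix $d,k\ge2$ and $0<\alpha<1$. Along any locally tree-like sequence of $(d,k)$-regular assignments,
$$\frac1n\sum_{i\in I}\Big(\int_0^\infty|a_i-a|+|\log\psi_i-\log\psi_*|\Big)\longrightarrow0 .$$
In particular, $\bar\delta\to\delta_*$. Outside a vanishing fraction of the classes, $X_i$ converges in distribution to $X_*$, $\delta_i\to\delta_*$ and $\gamma_i\to\gamma_*$. For uniformly random $(d,k)$-regular assignments, these limits hold in probability.
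\end{theorem}

\begin{example}
Let $k\to\infty$ at a fixed load. Then $a-b^d\to0$ uniformly, by estimate \eqref{eq:holo} in the appendix, so that
$$\delta_*\to\int_0^1\frac{x^{d-1}}{1-\alpha x^{d-1}}\dd x .$$
This is the large-system delay of \cite{G17}. For $d=2$ and $\alpha=0.9$ it is about $1.73$, whereas disjoint pools have mean delay $1/(d(1-\alpha))=5$.
\end{example}

\section{Optimality bounds}\label{sec:bounds}

\subsection{Mean throughput}

The quantity $\log\psi_i=\log(1-\rho/\gamma_i)$ is an increasing concave utility of the mean throughput of class $i$. Together with Theorem~\ref{th:limit}, the next result shows that random assignments asymptotically maximize the average of this utility.

\begin{theorem}\label{th:throughput}
For all $d,k\ge2$, every load $0<\alpha<1$ and every $(d,k)$-regular assignment,
$$\frac1n\sum_{i\in I}\log\psi_i\le\log\psi_* .$$
In particular, $\min_i\gamma_i\le\gamma_*$.
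\end{theorem}

\begin{proof}
Fix an edge $(i,s)$. For $t\in\R$, with $b_s=1$ and $f_s=0$ on the negative half-line, let
$$R_{is}=b_s-c_i,\qquad U(t)=\exp\int_0^t\frac{h_i}{R_{is}},\qquad V(t)=\exp\Big(-\int_0^t\frac{f_s}{R_{is}}\Big).$$
Then $R_{is}=\psi_iUV$. For $t\le0$ we have $U(t)=e^{\rho t}$ and $V(t)=1$. Also $V\to0$ at $+\infty$, since $R_{is}\to0$ and $U$ is increasing. Hence
$$g(y,w)=-\psi_iU'(y)V'(w)=\frac{h_i(y)f_s(w)}{\psi_iV(y)U(w)},\qquad y<w,\quad w>0,$$
is a probability density with marginals $h_i$ and $f_s$. The functions $u=h_i^{1-1/d}$ and $v=f_s^{1-1/k}$ have unit norms, so that $J(u,v)\le K$. Writing $J(u,v)$ as an expectation under $g$ and applying Jensen's inequality, we obtain
\begin{multline}\label{eq:jensen}
\log K\ge\log\psi_i+\E[\log U(W_s)]+\E[\log V(Y_i)]\\
-\frac1k\E\big[\log(f_s(W_s)e^{W_s})\big]-\frac1d\E\big[\log(h_i(Y_i)e^{-\rho Y_i})\big].
\end{multline}
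By Fubini's theorem and \eqref{eq:local}, the four expectations are respectively
$$\int_0^\infty\frac{b_sh_i}{R_{is}},\qquad-\int_0^\infty\frac{c_if_s}{R_{is}},\qquad\log f_s(0)+\rho\sum_{j\in I_s}\int_0^\infty\frac{b_s}{f_s}q_{js},\qquad\log(\rho\psi_i)-\rho\sum_{j\in S_i}\int_0^\infty\frac{c_i}{h_i}q_{ij}.$$
They are finite by \eqref{eq:ineq}, because $h_i\le\rho R_{is}$ and $b_s$ is integrable on $\R_+$ for every edge. We now average \eqref{eq:jensen} over the $nd=mk$ edges. By regularity, this gives
\begin{multline*}
\log K\ge\Big(1-\frac1d\Big)\frac1n\sum_i\log\psi_i-\frac1d\log\rho-\frac1{km}\sum_s\log f_s(0)\\
+\frac1{nd}\sum_{(i,s)}\int_0^\infty\Big(\frac{f_sh_i}{R_{is}}-\rho q_{is}\Big)\Big(\frac{b_s}{f_s}-\frac{c_i}{h_i}\Big).
\end{multline*}
Both factors in the last integral are non-negative by \eqref{eq:ineq}. Moreover, $\frac1m\sum_s\log f_s(0)\le\log(1-\alpha)$ by \eqref{eq:cons} and concavity. The result follows from \eqref{eq:K}.
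\end{proof}

\subsection{Application to server-transitive clusters}\label{sec:transitive}

For assignments such as those of Example~\ref{ex:transitive}, the comparison holds class by class and for the whole distribution. The classes need not be equivalent under the symmetries.

\begin{theorem}\label{th:transitive}
For all $d,k\ge2$, every load $0<\alpha<1$ and every server-transitive $(d,k)$-regular assignment,
$$\P\{X_i\ge l\}\ge\P\{X_*\ge l\},\qquad\forall i\in I,\quad\forall l\in\mathbb{N}.$$
In particular, $\delta_i\ge\delta_*$ and $\gamma_i\le\gamma_*$ for every class $i$.
\end{theorem}

\begin{proof}
The functions $b_s$ are all equal to some $\tilde b$. By \eqref{eq:local}, \eqref{eq:ineq} and \eqref{eq:cons}, the assumptions of Lemma~\ref{lem:comp} are satisfied. Thus $M_i$ is stochastically at least as large as $M_*$, and we conclude by Lemma~\ref{lem:rep}.
\end{proof}

\subsection{Mean delay}

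Without symmetry, the functions $b_s$ may differ and Lemma~\ref{lem:comp} no longer applies. Theorem~\ref{th:throughput} and Jensen's inequality still give $\bar\delta\ge-\rho^{-1}\log\psi_*$ at every stable load, but this is less than $\delta_*$. The sharp bound holds when each class brings a small amount of traffic compared with the capacity of a server.

\begin{theorem}\label{th:delay}
For each $d\ge2$ and $0<\alpha_0<1$, there is $\rho_0>0$ with the following property. If $k\ge2$, $\alpha\le\alpha_0$ and $\rho\le\rho_0$, then every $(d,k)$-regular assignment satisfies
$$\bar\delta\ge\delta_* .$$
Under these conditions, $\delta_*$ is the infimum of the mean delay over the $(d,k)$-regular assignments of all sizes, and uniformly random assignments attain it in the limit.
\end{theorem}

Since $\rho=\alpha d/k$, the theorem covers all loads up to $\alpha_0$ as soon as $k\ge d/\rho_0$. It also covers every $k\ge2$ in light enough traffic. The threshold $\rho_0$ does not depend on the size of the cluster, and we have not tried to evaluate it.

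The proof is given in Appendix~\ref{app:delay}. It compares the servers at equal quantiles of the variables $W_s$. An exact identity then shows that differences between servers add a quadratic term to the delay. Such differences may also weaken the correlations within a class, but we show that this recovers at most a fraction $O(\rho)$ of the added term.

\section{Conclusion}\label{sec:ccl}

For homogeneous clusters with fixed degrees, three differential equations give the performance of a large random regular assignment at every stable load. The same equations give bounds that this assignment attains in the limit. They apply to the throughput utility of all regular assignments, to the queue lengths of server-transitive ones and, for small enough traffic per class, to the mean delay of all regular assignments.

We conjecture that $\bar\delta\ge\delta_*$ holds for all $d,k\ge2$ and all $\alpha<1$. It would also be useful to allow irregular assignments and unequal traffic intensities, where the number of servers per class becomes part of the design.

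\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{th:tree}}\label{app:tree}

Lemma~\ref{lem:comp} shows that any two solutions dominate each other, which proves uniqueness.

\subsection{Cavity pairs}

A \emph{cavity pair} consists of positive functions $U,V$ on $\R$ such that $U(0)=V(0)=1$, $\int_0^\infty e^{-t}U^k<\infty$ and
\begin{equation}\label{eq:cavity}
V(t)\propto\int_{\max(t,0)}^\infty e^{-w}U(w)^{k-1}\dd w,\qquad U(t)\propto\int_{-\infty}^te^{\rho y}V(y)^{d-1}\dd y .
\end{equation}
We show that any cavity pair yields a solution. Choose $\psi$ so that $-\psi U'(y)V'(w)$ is a probability density on $\{y<w,\ w>0\}$. Let $h$ and $f$ be its marginals, with tail functions $c$ and $b$. Then
\begin{equation}\label{eq:marg}
R=b-c=\psi UV,\qquad h=\psi U'V\propto e^{\rho t}V^d,\qquad f=-\psi UV'\propto e^{-t}U^k,
\end{equation}
the last relation holding on $\R_+$. This implies \eqref{eq:logder}.

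Let $a=c+h/\rho$. The last two equations of \eqref{eq:tree} follow. Since $V$ is constant on $\R_-$ and strictly decreasing on $\R_+$, we have $U'=\rho U$ at $0$ and $U'<\rho U$ on $(0,\infty)$. Hence $a(0)=1$ and $a<b$ on $(0,\infty)$. The function $a$ decreases, and its limit is $0$ because $h$ is integrable. By \eqref{eq:logder}, $f-b+\alpha a$ is constant, and this constant is $0$ because $f$ is integrable. So $(a,b,c)$ is the solution of the tree equations, and $\psi=\psi_*$.

Since $U'/U=h/R$ and $V'/V=-f/R$, there is at most one cavity pair.

\subsection{Existence}

Let $Hu(w)=e^{-w/k}\int_{-\infty}^we^{\rho y/d}u(y)\dd y$. By duality, $K$ is the supremum of $\|Hu\|_{L^k(\R_+)}$ over the non-negative functions $u$ in the unit ball of $L^{d/(d-1)}(\R)$. For such $u$, H\"older's inequality gives $Hu(w)\le\rho^{-1/d}e^{-(1-\alpha)w/k}$. Along a weakly convergent maximizing sequence, $Hu$ converges pointwise, and hence in $L^k$ by dominated convergence. So $J$ has a non-negative maximizer $(u,v)$.

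Let $U(t)\propto\int_{-\infty}^te^{\rho y/d}u(y)\dd y$ and $V(t)\propto\int_{\max(t,0)}^\infty e^{-w/k}v(w)\dd w$. The equality case of H\"older's inequality gives
$$u\propto(e^{\rho y/d}V)^{d-1},\qquad v\propto(e^{-w/k}U)^{k-1}.$$
Since $V(0)>0$, both $U$ and $V$ are positive, and after normalization they form a cavity pair. This proves existence.

By \eqref{eq:marg}, $u=h^{1-1/d}$ and $v=f^{1-1/k}$. The integrand of $J(u,v)$ is proportional to the density $h(y)f(w)/(\psi_*V(y)U(w))$, and so equals $K$ times this density. At $y=w=0$, we get $K=\psi_*h(0)^{-1/d}f(0)^{-1/k}$. This is \eqref{eq:K}, because $h(0)=\rho\psi_*$ and $f(0)=1-\alpha$. \qed

\section{Proof of Theorem \ref{th:limit}}\label{app:limit}

Let $(U,V)$ be the cavity pair. Starting from $U_0=1$, define $V_r$ from $U_r$ and $U_{r+1}$ from $V_r$ by \eqref{eq:cavity}, each function being normalized to $1$ at $0$. If two positive functions have a non-decreasing ratio, then so do their integrals over $[t,\infty)$ and their integrals over $(-\infty,t]$. By induction, the ratios $U_{r+1}/U_r$, $U/U_r$, $V_{r+1}/V_r$ and $V/V_r$ are non-decreasing on $\R_+$. Thus $U_r$ and $V_r$ increase with $r$ on $\R_+$ and are bounded by $U$ and $V$. Their limits form a cavity pair, so they are $U$ and $V$.

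Let $f^{(r)}\propto e^{-t}U_r^k$ on $\R_+$ and $h^{(r)}\propto e^{\rho t}V_r^d$ on $\R$ be probability densities. By \eqref{eq:marg}, they converge to $f$ and $h$, pointwise and in $L^1$. Hence $a^{(r)}(t)=h^{(r)}(t)/\rho+\int_t^\infty h^{(r)}$ converges to $a(t)$.

Let $s$ be a server whose ball of radius $2r$ is a tree, and delete all classes outside this ball. Integrating from the leaves shows that $W_s$ then has density $f^{(r)}$. Restoring the deleted classes multiplies the density of $W$ by a non-decreasing function, so that $f_s/f^{(r)}$ is non-decreasing. Therefore $f_s\ge f^{(r)}f_s(0)/f^{(r)}(0)$, which implies
$$\int_0^\infty|f_s-f^{(r)}|\le2\Big(1-\frac{f_s(0)}{f^{(r)}(0)}\Big).$$
The other servers form a vanishing fraction and satisfy $f_s(0)\le1$. By \eqref{eq:cons},
$$\limsup\frac1m\sum_s\int_0^\infty|f_s-f|\le2\Big(1-\frac{1-\alpha}{f^{(r)}(0)}\Big)+\int_0^\infty|f^{(r)}-f| .$$
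The right-hand side tends to $0$ as $r\to\infty$, since $f(0)=1-\alpha$. Thus $\bar b\to b$ pointwise. We have $\int_0^\infty b=1+\alpha\delta_*$, so \eqref{eq:cons} and dominated convergence give $\bar\delta\to\delta_*$.

If the ball of radius $2r+1$ around a class $i$ is a tree, the same deletion and the FKG inequality give $a_i\ge a^{(r)}$. Letting $r\to\infty$, we deduce that the average of $\int_0^\infty(a-a_i)^+$ tends to $0$. So does the average of
$$\int_0^\infty|a_i-a|=\delta_i-\delta_*+2\int_0^\infty(a-a_i)^+ .$$
Finally, $|\psi_i-\psi_*|\le\rho\int_0^\infty|a_i-a|$ and $0\le-\log\psi_i\le\rho\delta_i$. For a uniformly chosen class, $\log\psi_i$ therefore converges in probability and is uniformly integrable, so it converges in mean. \qed

\section{Proof of Theorem \ref{th:delay}}\label{app:delay}

We assume that $\bar\delta\le\delta_*$ and prove that equality holds. The last statement of the theorem then follows from Theorem~\ref{th:limit}. The constants implied by $\lesssim$ and $O(\cdot)$ depend only on $d$ and $\alpha_0$, and $\rho$ is small in terms of these two parameters. Integrals without limits are over $t\in\R_+$. We write $\|y\|_\kappa=\sup_{t\ge0}e^{\kappa t}|y(t)|$, and we denote the hazard rates by $r=f/b$ and $r_s=f_s/b_s$. Both lie in $[0,1]$, so that $b,b_s\ge e^{-t}$.

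\subsection{Estimates on the tree solution}

Let $\nu=(a-c)/(b-c)=h/(\rho R)$. By \eqref{eq:logder},
$$\nu'/\nu=\rho(1-\nu)-(d-1)f/R\le\rho-r,$$
so that $\nu\le e^{\rho t}b$. Since $r\ge1-\alpha_0$, this gives $\nu\le e^{-(1-\alpha_0)t/2}$ and $a(t)=d\int_t^\infty\nu f\le de^{-(1-\alpha_0)t/2}b(t)$. The integral of $1-r=\alpha a/b$ is thus bounded, which gives $b\lesssim e^{-t}$. Using $\nu\le e^{\rho t}b$ again, together with $h\le\rho a$ and $c=\int_t^\infty h$, we obtain
\begin{equation}\label{eq:est}
b\lesssim e^{-t},\qquad\nu\lesssim b^{1/2},\qquad a\lesssim b^{3/2},\qquad c+h\lesssim\rho b^{3/2},\qquad|\nu'|\lesssim1 .
\end{equation}
Write $a=A(b)$, and let $F(x)=x-\alpha A(x)$ and $\omega(x)=x/F(x)^2$. Then $f=F(b)$ and $A'(b)=d\nu$, so that
\begin{equation}\label{eq:omega}
0\le A'(x)\lesssim x^{1/2},\qquad(1-\alpha_0)x\le F(x)\le x,\qquad\omega(x)\lesssim x^{-1},\qquad|\omega'(x)|\lesssim x^{-2}.
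\end{equation}

\subsection{Comparison at equal quantiles}

We measure the deviation of server $s$ from the tree solution by
\begin{equation}\label{eq:Delta}
\Delta_s=\int b_s\Big(\frac{f_s}{F(b_s)}-1\Big)^2=\int\omega(b_s)f_s^2-2\int b+\int b_s ,
\end{equation}
where we used $\int_0^1x\dd x/F(x)=\int b$. Let $\Lambda(x)=\int_x^1\omega$. An integration by parts and \eqref{eq:local} give
$$\int\omega(b_s)f_s^2=-\int\Lambda(b_s)f_s'=\int_0^1\Lambda(x)\dd x-\rho\sum_{i\in I_s}\int\Lambda(b_s)q_{is}.$$
The same computation applies to the tree solution, with $q_{is}$ replaced by $\nu f$ and $\Delta_s$ by $0$. We mark the corresponding values by a star. Averaging over the servers and using \eqref{eq:cons}, we get
\begin{equation}\label{eq:exact}
\alpha(\bar\delta-\delta_*)=\bar\Delta+\alpha(\bar N-N_*),\qquad N_i=\int_0^1\omega(x)\sum_{s\in S_i}\int_{\{b_s<x\}}q_{is}\dd t\dd x .
\end{equation}

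Fix a class $i$ and let $\beta_{is}=a_ir_s-q_{is}$. By \eqref{eq:ineq},
\begin{equation}\label{eq:beta}
\beta_{is}\ge r_s\,\frac{c_i(b_s-a_i)}{b_s-c_i}\ge0 .
\end{equation}
For the tree solution, $\beta_{is}$ becomes $r\theta$, where $\theta=c(1-\nu)$. Let $\chi_x=\prod_{j\in S_i}\min(1,x/b_j)$. For almost all $t$,
$$(a_i\chi_x)'=\chi_x\sum_{s\in S_i}\big(\beta_{is}1_{b_s>x}-q_{is}1_{b_s<x}\big).$$
The left-hand side has integral $-x^d$. Since $\chi_x\le1$, it follows that
$$\sum_{s\in S_i}\int_{\{b_s<x\}}q_{is}\ge x^d+\sum_{s\in S_i}\int_{\{b_s>x\}}\chi_x\beta_{is},$$
with equality for the tree solution. Substituting in \eqref{eq:exact} yields
\begin{equation}\label{eq:main}
\alpha(\bar\delta-\delta_*)\ge\bar\Delta+\alpha(\bar B-B_*),\qquad B_i=\sum_{s\in S_i}\int\Omega_{is}\beta_{is},\qquad\Omega_{is}=\int_0^{b_s}\omega(x)\chi_x\dd x .
\end{equation}
As a function of the variables $\log b_j$, $j\in S_i$, the weight $\Omega_{is}$ has partial derivatives
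$$1_{j=s}\,b_s\omega(b_s)\chi_{b_s}-\int_0^{\min(b_s,b_j)}\omega(x)\chi_x\dd x .$$
By \eqref{eq:omega} and $\chi_x\le x/b_s$, this weight is bounded and its gradient is bounded and Lipschitz. Let $\Omega$ be its value for the tree solution. Then $B_*=d\int\Omega r\theta$ and, by \eqref{eq:est},
\begin{equation}\label{eq:theta}
\theta+|(\Omega\theta)'|\lesssim\rho b^{3/2},\qquad B_*\lesssim\rho .
\end{equation}
It remains to show that $\bar B-B_*\ge-O(\rho\bar\Delta)$.

\subsection{Good servers}

Let $y_s=b_s-b$ and $\zeta_s=\sqrt{b_s}-\sqrt b$.

\begin{lemma}\label{lem:good}
There is $\eta>0$, depending only on $d$ and $\alpha_0$, such that $\Delta_s\le\eta$ implies
$$\|y_s\|_{1/3}^2+\int\zeta_s^2+\int b\,(r_s-r)^2\lesssim\Delta_s,\qquad\int_t^\infty b_s\lesssim b_s(t)\lesssim e^{-2t/3}.$$
\end{lemma}

\begin{proof}
Suppose that $\Delta_s\le1$. Then $\int b_s\lesssim1$ by \eqref{eq:Delta}. As $b_s$ is log-concave with $b_s(0)=1$, we have $b_s(t+\tau)\le b_s(t)b_s(\tau)$. This gives $\int_t^\infty b_s\lesssim b_s(t)$ and, with Markov's inequality, $\int\sqrt{b_s}\lesssim1$.

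The function $v=\sqrt{b_s}$ satisfies
$$v'=-\frac v2+\frac{\alpha A(v^2)}{2v}+\xi,\qquad\xi=\frac{F(b_s)-f_s}{2\sqrt{b_s}},\qquad\int\xi^2\le\Delta_s ,$$
and $\sqrt b$ satisfies the same equation with $\xi=0$. By \eqref{eq:omega}, the derivative of $v\mapsto A(v^2)/v$ is $O(v)$. Since $\int(\sqrt{b_s}+\sqrt b)\lesssim1$, Gronwall's lemma gives $|\zeta_s(t)|\lesssim\int_0^te^{-(t-\tau)/2}|\xi(\tau)|\dd\tau$. Hence $\|\zeta_s\|_0^2+\int\zeta_s^2\lesssim\Delta_s$.

The derivative of $v\mapsto A(v^2)/v^2$ is bounded, so that $|r_s-r|\lesssim|f_s/F(b_s)-1|+|\zeta_s|$. Since $b\lesssim b_s$, we get $\int b\,(r_s-r)^2\lesssim\Delta_s$.

Finally, choose a constant $t_1$ such that $b(t_1)\le e^{-2t_1/3}/4$, and then $\eta\le1$ such that $\Delta_s\le\eta$ implies $\|\zeta_s\|_0\le e^{-t_1/3}/2$. Then $b_s(t)\le e^{-2t/3}$ at $t=t_1$, and for all $t\ge t_1$ by log-concavity. The bound on $y_s=\zeta_s(\sqrt{b_s}+\sqrt b)$ follows.
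\end{proof}

\subsection{Good classes}

A class $i$ is \emph{good} if $\Delta_s\le\eta$ for all $s\in S_i$. By regularity, the fraction of classes that are not good is at most $d\bar\Delta/\eta$. Fix a good class $i$ and let $D_i=\sum_{s\in S_i}\Delta_s$. In this subsection, $s$ and $j$ range over $S_i$.

We first construct lower bounds on $a_i$ and $c_i$ that depend only on the functions $b_s$. Starting from $c^{(0)}=0$, define for $l\ge0$
$$(a^{(l)})'=-\sum_sf_s\frac{a^{(l)}-c^{(l)}}{b_s-c^{(l)}},\qquad a^{(l)}(0)=1,\qquad c^{(l+1)}(t)=\rho\int_t^\infty e^{-\rho(\tau-t)}a^{(l)}(\tau)\dd\tau .$$
The pair $(a_i,c_i)$ satisfies the last relation, and by Lemma~\ref{lem:local} it satisfies the first with $\ge$ instead of $=$. Moreover, $(x-z)/(b_s-z)$ is non-increasing in $z<b_s$ when $x\le b_s$. By comparison for linear differential equations and induction, $a^{(l)}\le a_i$ and $c^{(l)}\le c_i$. As $a^{(0)}=\prod_sb_s>0$, the same argument shows that both sequences are non-decreasing. Their limits $\hat a_i\le a_i$ and $\hat c_i\le c_i$ satisfy both relations with equality. By Lemma~\ref{lem:good},
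\begin{equation}\label{eq:csmall}
0\le\hat c_i(t)\le c_i(t)\le\rho\int_t^\infty b_s\lesssim\rho b_s(t).
\end{equation}

Let $R_s=b_s-\hat c_i$ and $\sigma=\hat a_i-\hat c_i$. Then $\sigma'=\sigma(\rho-\sum_sf_s/R_s)$, so that $\sigma>0$. The function $z=\prod_sR_s/\sigma$ satisfies $z'=-\rho z+\rho\sum_s\prod_{j\ne s}R_j$. Therefore
\begin{equation}\label{eq:fixed}
\hat c_i(t)=\rho\int_t^\infty\frac{\prod_sR_s}z,\qquad e^{\rho t}z(t)=(1-\hat c_i(0))^{d-1}+\rho\int_0^te^{\rho\tau}\sum_s\prod_{j\ne s}R_j(\tau)\dd\tau .
\end{equation}
We also define
$$\theta_{is}=\hat c_i\,\frac{b_s-\hat a_i}{b_s-\hat c_i}=\hat c_i\Big(1-\frac1z\prod_{j\ne s}R_j\Big).$$

\begin{lemma}\label{lem:taylor}
There are linear maps $\mathcal L,\mathcal M_0,\mathcal M_1$, independent of the assignment, with $\|\mathcal Ly\|_{3/5}+\|\mathcal M_0y\|_{3/5}+\|\mathcal M_1y\|_{3/5}\lesssim\rho\|y\|_0$, such that each good class satisfies
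$$\Big\|\hat a_i-a-\sum_s(b^{d-1}y_s+\mathcal Ly_s)\Big\|_{3/5}\lesssim D_i,\qquad\Big\|\theta_{is}-\theta-\mathcal M_0y_s-\sum_{j\ne s}\mathcal M_1y_j\Big\|_{3/5}\lesssim\rho D_i .$$
In particular, $\|\theta_{is}-\theta\|_{3/5}\lesssim\rho\sqrt{D_i}$.
\end{lemma}

\begin{proof}
Let $L$ be a constant that bounds $\|b\|_{1/3}$ and $\|b_s\|_{1/3}$ whenever $\Delta_s\le\eta$. We view \eqref{eq:fixed} as a fixed-point equation for $\hat c_i$, allowing arbitrary continuous complex functions with $\|b_s\|_{1/3}<L+1$ and $\|\hat c_i\|_{1/3}<1/(4d)$. On this domain, $|e^{\rho t}z-1|\le1/2$ for small $\rho$, and $|\prod_sR_s|\lesssim e^{-2t/3}$. The fixed-point map is thus holomorphic, and its values are $O(\rho)$ in the norm $\|\cdot\|_{3/5}$. By Cauchy's estimates, it is a contraction of the ball $\|\hat c_i\|_{1/3}\le1/(8d)$. Its fixed point is a uniform limit of iterates, and so is holomorphic in $(b_s)$. By \eqref{eq:csmall}, it is the function constructed above when the inputs come from a good class. By \eqref{eq:est}, it is $c$ when all inputs equal $b$.

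At the fixed point, $e^{\rho t}z=1+O(\rho)$, so that $|1/z-1|\lesssim\rho(1+t)e^{\rho t}$. Hence, for all inputs in the domain,
\begin{equation}\label{eq:holo}
\Big\|\hat a_i-\prod_sb_s\Big\|_{3/5}+\|\theta_{is}\|_{3/5}\lesssim\rho .
\end{equation}
By Cauchy's estimates, the second derivatives of these two maps are $O(\rho)$ on the set $\max_s\|b_s\|_{1/3}\le L$. Their first derivatives at $(b,\dots,b)$ define $\mathcal L$, $\mathcal M_0$ and $\mathcal M_1$, by symmetry in the inputs. The two expansions follow from Taylor's formula, the expansion of $\prod_sb_s$, and the bound $\|y_s\|_{1/3}^2\lesssim\Delta_s$.

It remains to bound the first derivatives in terms of $\|\cdot\|_0$. Let a dot denote the derivative at $(b,\dots,b)$ in a direction $(y_s)$ with $\max_s\|y_s\|_0\le1$. By \eqref{eq:fixed},
$$|\dot z|\lesssim\|\dot c\|_0+\min(1,\rho t),\qquad\dot\sigma=\frac{R^{d-1}}z\sum_s(y_s-\dot c)-\frac{R^d}{z^2}\dot z,\qquad\dot c=\rho\int_t^\infty\dot\sigma .$$
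As $R\lesssim e^{-t}$, we get $\|\dot c\|_{3/5}\lesssim\rho(1+\|\dot c\|_0)$, and hence $\|\dot c\|_{3/5}\lesssim\rho$. Then $|\dot z|\lesssim\rho(1+t)$ and $\|\dot\sigma-b^{d-1}\sum_sy_s\|_{3/5}\lesssim\rho$, which bounds $\mathcal L$. Finally, $|\dot\theta_{is}|\lesssim|\dot c|+ce^{2\rho t}$, which bounds $\mathcal M_0$ and $\mathcal M_1$ by \eqref{eq:est}.
\end{proof}

\subsection{Average deviation}

Let $\varepsilon_i=a_i-\hat a_i$ if class $i$ is good and $\varepsilon_i=a_i$ otherwise, so that $\varepsilon_i\ge0$. Let
$$\tilde y=\frac1{nd}\sum_{i\text{ good}}\ \sum_{s\in S_i}y_s .$$
Since $|y_s|\le1$, regularity gives $\|\tilde y-\bar y\|_0\lesssim\bar\Delta$. With $Q=\rho\|\bar y\|_0+\bar\Delta$, averaging the first expansion of Lemma~\ref{lem:taylor} yields
$$\bar a-a=d\,b^{d-1}\bar y+\bar\varepsilon+O(Qe^{-3t/5}).$$
By \eqref{eq:cons} and \eqref{eq:tree}, $\bar y'=-\bar y+\alpha(\bar a-a)$ and $\bar y(0)=0$. Thus
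$$\bar y(t)=\alpha\int_0^tG(t,\tau)\big(\bar\varepsilon(\tau)+O(Qe^{-3\tau/5})\big)\dd\tau,\qquad G(t,\tau)=\exp\int_\tau^t(\alpha d\,b^{d-1}-1),$$
where $e^{-(t-\tau)}\le G(t,\tau)\lesssim e^{-(t-\tau)}$. By assumption, $\int\bar y=\alpha(\bar\delta-\delta_*)\le0$. Since $\bar\varepsilon\ge0$, this forces $\int\bar\varepsilon\lesssim Q$, and then $\|\bar y\|_0\lesssim Q$. For small $\rho$, we conclude that
\begin{equation}\label{eq:avg}
\|\tilde y\|_0+\int\bar\varepsilon\lesssim\bar\Delta .
\end{equation}

\subsection{Conclusion}

Let $i$ be a good class. Replacing $c_i$ by $\hat c_i$ in \eqref{eq:beta} and using \eqref{eq:csmall}, we get $\beta_{is}\ge r_s\theta_{is}-O(\rho\varepsilon_i)$. We expand
\begin{align*}
\Omega_{is}r_s\theta_{is}-\Omega r\theta={}&\Omega r(\theta_{is}-\theta)+\Omega\theta(r_s-r)+r\theta(\Omega_{is}-\Omega)\\
&+\theta(\Omega_{is}-\Omega)(r_s-r)+(\Omega_{is}r_s-\Omega r)(\theta_{is}-\theta).
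\end{align*}
Let $\ell_s=\log(b_s/b)$. Since $b_s/b$ is bounded below by a positive constant,
$$|\ell_s|\lesssim\frac{|\zeta_s|}{\sqrt b},\qquad\ell_s=\frac{y_s}b+O\Big(\frac{\zeta_s^2}b\Big).$$

The integral of each of the first three terms is a linear form in $(y_j:j\in S_i)$, of norm $O(\rho)$ for $\|\cdot\|_0$, up to an error $O(\rho D_i)$. For the first term, this is Lemma~\ref{lem:taylor}. For the second, $r_s-r=-\ell_s'$, so the integral equals $\int(\Omega\theta)'\ell_s$, and we apply \eqref{eq:theta} and Lemma~\ref{lem:good}. For the third, $\Omega_{is}-\Omega$ is a linear combination of the $\ell_j$ with bounded coefficients, up to $O(\sum_j\ell_j^2)$, and the same two results apply.

The last two terms have integrals $O(\rho D_i)$ by the Cauchy--Schwarz inequality. Indeed, $\Omega_{is}-\Omega$, $r_s-r$ and $\Omega_{is}r_s-\Omega r$ are $O(\sqrt{D_i})$ in $L^2(b\dd t)$ by Lemma~\ref{lem:good}. We have $\theta\lesssim\rho b$. By Lemma~\ref{lem:taylor} and $b\ge e^{-t}$, the difference $\theta_{is}-\theta$ is $O(\rho\sqrt{D_i})$ in $L^2(\mathrm{d}t/b)$.

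We sum over $s\in S_i$. By symmetry, there is a single linear form $\mathcal T$ with $|\mathcal Ty|\lesssim\rho\|y\|_0$ such that every good class satisfies
$$B_i\ge B_*+\sum_{s\in S_i}\mathcal Ty_s-O\Big(\rho D_i+\rho\int\varepsilon_i\Big).$$
The other classes form a fraction $O(\bar\Delta)$ and satisfy $B_i\ge0\ge B_*-O(\rho)$. Averaging and using \eqref{eq:avg}, we obtain $\bar B-B_*\ge-O(\rho\bar\Delta)$. By \eqref{eq:main},
$$\alpha(\bar\delta-\delta_*)\ge(1-O(\rho))\,\bar\Delta\ge0$$
for small enough $\rho$. Hence $\bar\delta=\delta_*$. \qed

\end{document}
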